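# Average-Reward Decentralized Markov Decision Processes with Clock Skew

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that cannot communicate can still coordinate through a common schedule, provided that their clocks agree. We ask what remains when the clocks agree only to within $L$ steps. For two transition-independent unichain agents that maximize average reward, the answer is governed by the ratio $H/L$, where $H$ measures how long a local state continues to matter. History-dependent policies improve on stationary ones by at most $H/L$, and this is tight up to a constant. For almost every reward function, the improvement is exactly zero once $L$ passes a finite threshold. With $n$ state-action pairs per agent, the best history-dependent gain can be approached to within any constant in time $2^{O((1+H/L)\log^2 n)}$, up to polynomial factors. Under the Exponential Time Hypothesis this exponent is essentially optimal, and with synchronized clocks no quasi-polynomial algorithm can tell a gain of $0.99$ from a gain of $0.01$.

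## 1 Introduction

Decentralized Markov decision processes (DEC-MDPs) describe teams whose members act on private information. An important subclass consists of the transition-independent problems, in which each agent controls its own process and only the reward couples the agents [Becker *et al.*, 2004]. Over a finite horizon these problems are NP-complete, and an optimal action depends only on the local state and the time [Goldman and Zilberstein, 2004; Dibangoye *et al.*, 2012]. Petrik and Zilberstein [2007] introduced the average-reward version. They proved that optimizing over stationary policies is NP-complete, and they solved the problem with a bilinear program.

This paper examines an assumption that these models leave implicit, namely that the agents agree on the time. The bilinear program rests on the fact that the long-run joint distribution of two stationary, aperiodic agents is a product. Agents that count steps escape this product: two transmitters, for example, can take turns. Physical clocks are never exactly aligned, however, and agents without communication cannot realign them. How accurate must the clocks be for a schedule to be useful, and how does their accuracy affect the cost of planning?

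Information theory has a counterpart of the first question. A bounded offset does not reduce the capacity of a memoryless multiple access channel [Cover *et al.*, 1981], while total asynchrony rules out time sharing [Hui and Humblet, 1985; Massey and Mathys, 1985]. Those results concern arbitrarily long codes, whereas a decision process has a time scale of its own. In planning, periodic controllers have been used with synchronized clocks [Pajarinen and Peltonen, 2011]. We know of no analysis of DEC-MDPs between the two extremes.

The closest results on the second question concern *free games*, which are one-step team problems with independent observations. Their value can be approximated in time $2^{O(\log^2 n)}$, and this is essentially optimal under the Exponential Time Hypothesis [Aaronson *et al.*, 2014]. General decentralized problems are much harder to approximate [Rabinovich *et al.*, 2003], but that result does not cover independent agents. For two independent agents and a constant error per step, we know of no earlier lower bound beyond the quasi-polynomial one inherited from free games.

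Our main contribution is to answer both questions with matching upper and lower bounds. Section 2 defines the skew $L$ and the span $H$. Section 3 shows that history dependence is worth at most $H/L$, and typically nothing at all beyond a finite skew. In that regime, the bilinear program is exactly optimal among *all* policies. Section 4 gives an approximation algorithm for every skew and proves that its exponent cannot be substantially improved. The reduction lays out an interactive proof along the time axis. Section 5 applies the results to a broadcast channel, where the critical skew is proportional to the buffer size.

## 2 DEC-MDPs with Clock Skew

This section defines the model and the two parameters on which the analysis depends.

**Definition 2.1.** A DEC$_2$-MDP consists of:

- two finite *local processes* $(S_i,A_i,P_i)$, $i=1,2$, which evolve independently from given initial states; and
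- a reward matrix $R\in[0,1]^{Z_1\times Z_2}$, where $Z_i=S_i\times A_i$.

We write $n=\max(|Z_1|,|Z_2|,2)$. A *policy* chooses actions, possibly at random, as a function of the entire local history. It is *stationary* if it uses only the current state. Throughout, the local processes are *unichain* and *aperiodic*: every deterministic stationary policy induces a chain with a single recurrent class, and that class is aperiodic.

Let $X_t$ and $Y_t$ be the state-action pairs of the two agents at their own local time $t$.

**Definition 2.2.** Let $L\ge1$ be an integer. Let the *offsets* $U_1,U_2$ be independent, uniform on $\{0,\dots,L-1\}$, and unknown to the agents. The *gain* of a pair of policies at *skew* $L$ is
$$\liminf_{N\to\infty}\frac1N\,\mathbf E\left[\sum_{t=0}^{N-1}R(X_{t+U_1},Y_{t+U_2})\right].$$
Its supremum over all pairs of policies is denoted $g_L$.

The case $L=1$ is the usual synchronized model. If $x_t$ and $y_t$ are the distributions of $X_t$ and $Y_t$, then the expected reward at time $t$ is $\bar x_t^{\top}R\,\bar y_t$, where
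$$\bar x_t=\frac1L\sum_{u=0}^{L-1}x_{t+u},\qquad \bar y_t=\frac1L\sum_{u=0}^{L-1}y_{t+u}.$$
We use $\|\cdot\|$ for half the $\ell_1$ norm, so that $\|\bar x_{t+1}-\bar x_t\|\le 1/L$.

A *flow* of a local process is a sequence of distributions $x_0,x_1,\dots$ on state-action pairs such that
$$\sum_a x_{t+1}(s',a)=\sum_{s,a}x_t(s,a)P(s'\mid s,a)\qquad\text{for all } t,s'.$$
Every policy generates a flow. Conversely, a flow is generated from its initial state distribution by choosing $a$ with probability proportional to $x_t(s,a)$. Shifts and mixtures of flows are flows, so $\bar x$ is a flow.

The flows of period $T$ form polytopes $\mathcal X_T$ and $\mathcal Y_T$ for the two agents. The time average of a periodic flow has period one. The vertices of $\mathcal X_1$ and $\mathcal Y_1$ are limiting distributions of deterministic stationary policies [Puterman, 2005]. The program of Petrik and Zilberstein [2007] is
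$$g^{S}=\max\{x^{\top}Ry:\ x\in\mathcal X_1,\ y\in\mathcal Y_1\}.\tag{2.1}$$
Its optimum is attained by deterministic stationary policies, whose gain does not depend on the offsets. Hence $g^S\le g_L$.

**Definition 2.3.** Given a horizon $T$ and local rewards $r_0,\dots,r_{T-1}\in[0,1]^{Z_i}$, let $V(s)$ be the optimal expected total reward of process $i$ from state $s$. The *span* $H_i$ is the supremum of $V(s)-V(s')$ over all horizons, rewards and pairs of states. We put $H=H_1+H_2$.

The span is the analogue of the bias span for time-varying rewards. It depends only on the local dynamics.

A useful example is the multiple access broadcast channel, in which two devices with finite buffers share a line and simultaneous transmissions collide. A device can postpone sending only while its buffer has room. One therefore expects turn-taking to work when the skew is small compared with the buffer. Section 5 confirms this.

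## 3 Basic Properties

In this section we determine how much can be gained over stationary policies. We begin with two facts about a single local process, stated for the first agent.

**Lemma 3.1.** *There are a set of states $C$, closed under all actions, and an integer $k$ for which the following hold.*

*(a) The uniformly random policy has a limiting distribution $x^\circ$ with support $C\times A_1$.*

*(b) From any state, a policy that gives every action positive probability in $C$ is at any given state of $C$ with positive probability at every time $t\ge k$.*

*(c) The span $H_1$ is finite. It is at most $K$ if some fixed state is entered with probability at least $1/K$ from every state-action pair.*

*Proof.* The uniform policy has all the transitions of a deterministic one, so its chain is also unichain and aperiodic. Let $C$ be its recurrent class. Then $C$ is closed under all actions, and (a) holds.

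Starting from $C$, repeatedly add the states in which every action enters the current set with positive probability. If this process stopped short of $S_1$, some deterministic stationary policy would keep the remaining states closed and would have two recurrent classes. Thus every policy enters $C$ within $|S_1|$ steps with probability bounded away from zero. Since the uniform chain is irreducible and aperiodic on $C$, (b) follows, with some $k\ge|S_1|$.

For (c), run an optimal time-dependent policy from $s$ as a reference. A controller that starts from $s'$ and copies the reference once the two states meet loses at most the expected meeting time. Information about the reference's past does not increase the optimal value of an MDP, so this time bounds $V(s)-V(s')$. Let the controller act uniformly and independently until the meeting. In every $k$ steps it meets the reference with probability bounded away from zero, so $H_1<\infty$.

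Under the last hypothesis, one step of dynamic programming turns a value function of spread $w$ into one of spread at most $1+(1-1/K)w$. The spread therefore never exceeds $K$. □

**Lemma 3.2.** *(a) For any flow $x$ and rewards $r_0,\dots,r_{T-1}\in[0,1]^{Z_1}$, some $x'\in\mathcal X_T$ satisfies*
$$\sum_{t<T}r_t^{\top}x'_t\ \ge\ \sum_{t<T}r_t^{\top}x_t-H_1.$$

*(b) Let $r\in[0,1]^{Z_1}$ and $\gamma=\max_{x\in\mathcal X_1}r^{\top}x$. There is a function $h$ with $\max h-\min h\le H_1$ such that*
$$r(s,a)+\sum_{s'}P_1(s'\mid s,a)h(s')-h(s)\le\gamma\qquad\text{for all } s,a.$$

*Proof.* (a) Repeat the optimal $T$-step policy, starting from an invariant distribution of its $T$-step transition matrix. The resulting flow is periodic and earns at least $\min V$ per period. The flow $x$ earns at most $\max V$.

(b) Let $V_T$ be the optimal $T$-step value for the constant reward $r$. Averaging the periodic flow from (a) over time gives $\min V_T\le T\gamma$. An optimal element of $\mathcal X_1$ gives $T\gamma\le\max V_T$. Hence $h=\liminf_T(V_T-T\gamma)$ is finite and has spread at most $H_1$. Subtract $T\gamma$ from both sides of $r+P_1V_T\le V_{T+1}$ and take lower limits. □

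**Theorem 3.1.** *For all policies and all times $t$,*
$$\bar x_t^{\top}R\,\bar y_t\le g^S+H/L.\tag{3.1}$$
*Hence $g^S\le g_L\le g^S+H/L$. Conversely, for every integer $K\ge2$ there is a problem with $H\le K$ in which $g_L\ge g^S+K/(24L)$ for all $L\ge K$.*

*Proof.* Apply Lemma 3.2(a) to $x_t,\dots,x_{t+L-1}$ with the constant reward $R\bar y_t$, and average the resulting flow over time. This gives $x'\in\mathcal X_1$ with $x'^{\top}R\bar y_t\ge\bar x_t^{\top}R\bar y_t-H_1/L$. The same step for the second agent, with reward $R^{\top}x'$, proves (3.1).

For the converse, the first agent has states $0,1$ and actions *charge* and *idle*, and starts in $0$. From $1$ it moves to $0$ with probability $1/K$. From $0$ it moves to $1$ with probability $1/K$ if it charges. Otherwise it stays where it is. The second agent has one state and actions $b=\pm1$. Lemma 3.1(c) gives $H\le K$.

Let $w$ be $+1$ when the first agent charges in state $0$, $-1$ in state $1$, and $0$ otherwise. The reward is $(1+wb)/2$. If $p_t$ is the probability of state $1$, then $\mathbf E[w_t]=K(p_{t+1}-p_t)$. Thus $g^S=1/2$.

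Now use period $8L$. The first agent charges during $[0,4L)$ and idles during $[4L,8L)$. The second plays $+1$ during $[-L,3L)$ and $-1$ otherwise. In the two phases $p_t$ moves geometrically toward $1/2$ and toward $0$, with ratio at most $1-1/K$. So $p_t$ changes by at least $(1-e^{-8}-e^{-4})/2>0.49$ in each phase. The change in the second half of a phase is at most $e^{-2}$ times that in the first half.

For any offsets, $b$ has the sign of the change throughout the first half. Each phase therefore contributes at least $0.49K(1-e^{-2})/(1+e^{-2})>K/3$ to the sum of $\mathbf E[wb]$. The gain is at least $1/2+K/(24L)$. □

In this example all stationary policies are tied. We next show that without ties the advantage disappears entirely at a finite skew.

Fix an optimal pair of vertices $(x^*,y^*)$ of (2.1). Let $\mathrm{off}(x)$ be the mass that $x$ places outside the support of $x^*$, and define $\mathrm{off}(y)$ likewise. The pair has *margin* $\kappa\in(0,1]$ if
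$$x^{\top}Ry+\kappa\,(\mathrm{off}(x)+\mathrm{off}(y))\le g^S\qquad\text{on }\mathcal X_1\times\mathcal Y_1.\tag{3.2}$$
It suffices to check (3.2) at pairs of vertices. A positive margin therefore exists whenever the best pair is unique, which holds for all $R$ outside finitely many hyperplanes.

Let $Q_1,Q_2$ be the transition matrices of deterministic stationary policies that generate $x^*,y^*$. Let $\tau\ge1$ satisfy $\sum_{j\ge0}\|eQ_i^j\|\le\tau\|e\|$ for both $i$ and all row vectors $e$ with zero sum. One can take $\tau$ proportional to the larger mixing time of the two chains.

**Theorem 3.2.** *If the optimal pair has margin $\kappa$ and $L\ge10H\tau^2/\kappa^2$, then $g_L=g^S$. The deterministic stationary solution of (2.1) is then optimal among all policies.*

*Proof.* Fix any policies, and put
$$o_t=\mathrm{off}(\bar x_t)+\mathrm{off}(\bar y_t),\qquad \delta_t=\|\bar x_t-x^*\|+\|\bar y_t-y^*\|.$$
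Let $\mu_t,\nu_t,\mu^*$ be the state marginals of $\bar x_t,\bar y_t,x^*$.

We first bound the total of $\delta_t$. Under $\bar x_t$, the action differs from that of the optimal stationary policy with probability at most $\mathrm{off}(\bar x_t)$. Hence $\|\bar x_t-x^*\|\le\|\mu_t-\mu^*\|+\mathrm{off}(\bar x_t)$. For the same reason,
$$\mu_{t+1}-\mu^*=(\mu_t-\mu^*)Q_1+e_t,$$
where $e_t$ has zero sum and $\|e_t\|\le\mathrm{off}(\bar x_t)$. Unrolling this recursion for both agents gives
$$\sum_{t<N}\delta_t\le2\tau+2\tau\sum_{t<N}o_t.\tag{3.3}$$

Next, consider the local reward $x\mapsto x^{\top}Ry^*+\kappa\,\mathrm{off}(x)$. Its coefficients lie in $[0,2]$, and by (3.2) its maximum on $\mathcal X_1$ is $g^S$. Lemma 3.2(b), rescaled, gives $h_1$ of spread at most $2H_1$ with
$$\bar x_t^{\top}Ry^*+\kappa\,\mathrm{off}(\bar x_t)+(\mu_{t+1}-\mu_t)h_1\le g^S.\tag{3.4}$$
Obtain $h_2$ symmetrically, and define
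$$D_t=(\mu_{t+1}-\mu_t)h_1+(\nu_{t+1}-\nu_t)h_2,\qquad \Psi_t=\bar x_t^{\top}R\bar y_t-g^S+\kappa o_t+D_t.$$

We bound $\Psi_t$ in two ways. Adding (3.4) to its counterpart for the second agent yields
$$\Psi_t\le(\bar x_t-x^*)^{\top}R(\bar y_t-y^*)\le2\|\bar x_t-x^*\|\,\|\bar y_t-y^*\|\le\delta_t^2/2.$$
On the other hand, the left side of (3.2) is the expectation of a joint reward with values in $[0,3]$. Applying (3.1) to that reward gives $\bar x_t^{\top}R\bar y_t+\kappa o_t\le g^S+3H/L$. Since $|D_t|\le2H/L$, we have $\Psi_t\le5H/L$.

The geometric mean of the two bounds gives
$$\Psi_t\le\delta_t\sqrt{5H/(2L)}\le\kappa\delta_t/(2\tau).$$
Sum over $t<N$ and apply (3.3). The terms $o_t$ cancel and the terms $D_t$ telescope, which leaves
$$\sum_{t<N}(\bar x_t^{\top}R\bar y_t-g^S)\le\kappa+2H\qquad\text{for every }N.\qquad\square$$

The margin is rarely very small. The following proof is the isolation argument of Mulmuley *et al.* [1987].

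**Proposition 3.1.** *Let $R(z_1,z_2)=R_0(z_1,z_2)+u_1(z_1)+u_2(z_2)$, where $R_0$ has entries in $[0,1-2\sigma]$ and the values $u_i(z)$ are independent and uniform on $[0,\sigma]$. For $\beta\in(0,1)$, with probability at least $1-\beta$ every optimal pair of vertices has margin $\beta\sigma/(4n^2)$.*

*Proof.* Let $\lambda=\beta\sigma/(2n)$. Take $z\in Z_1$ such that $x(z)=0$ is feasible, and fix all random values except $u_1(z)$. Let $G(u)$ be the optimum of (2.1) when $u_1(z)=u$, and let $G_0$ be the optimum subject to $x(z)=0$. The function $G$ is continuous, nondecreasing and at least $G_0$. Put $\theta=\sup\{u:G(u)=G_0\}$.

Except with probability $\lambda/\sigma$, we have $u_1(z)\notin(\theta-\lambda,\theta]$. In that case $x^*(z)=0$ implies $G(u_1(z)+\lambda)=G_0=g^S$. This says that $x^{\top}Ry+\lambda x(z)\le g^S$ on $\mathcal X_1\times\mathcal Y_1$.

By a union bound, with probability at least $1-\beta$ this holds for all off-support pairs of both agents. Averaging these at most $2n$ inequalities gives (3.2) with $\kappa=\lambda/(2n)$. □

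For perturbed rewards, a skew polynomial in $n,H,\tau,1/\sigma$ and $1/\beta$ thus makes (2.1) exact.

## 4 Near-Optimal Algorithms

In this section we turn to smaller skews, where schedules matter. We extend (2.1) to periodic flows, solve the extension approximately, and prove a matching lower bound.

### 4.1 Periodic Bilinear Program

For $T$-periodic sequences of distributions, define
$$F_T(x,y)=\frac1T\sum_{t<T}\bar x_t^{\top}R\,\bar y_t,\qquad B_T=\max_{\mathcal X_T\times\mathcal Y_T}F_T.\tag{4.1}$$
Note that $B_1=g^S$.

**Proposition 4.1.** *(a) $B_T\ge g_L-(H+L)/T$.*

*(b) Given $(x,y)\in\mathcal X_T\times\mathcal Y_T$ and $\eta\in(0,1)$, one can compute in polynomial time $T$-periodic policies with gain at least $F_T(x,y)-2\eta$.*

*Proof.* (a) Let $g<g_L$. Some pair of policies has average expected reward above $g$ on some window of $T$ consecutive steps. Repeat the distributions $x_t,y_t$ of that window periodically. Fewer than $L$ terms of the average change, so $F_T\ge g-L/T$. The repeated sequences need not be flows.

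For fixed $y$, however, $F_T(x,y)=\frac1T\sum_{t<T}r_t^{\top}x_t$, where $r_t=\frac1L\sum_{u<L}R\bar y_{t-u}$ has entries in $[0,1]$. Lemma 3.2(a) replaces $x$ by a periodic flow at a loss of at most $H_1/T$. Then replace $y$ in the same way.

(b) Let $x'_t=(1-\eta)x_t+\eta x^\circ$. Choose actions with probabilities proportional to $x'_t(s,\cdot)$, and arbitrarily in states of zero mass. By Lemma 3.1(a,b), the $kT$-step transition matrix of this policy has a positive column. Its flow from the given initial state therefore converges to $x'$. Doing the same for $y$ yields gain $F_T(x',y')\ge(1-\eta)^2F_T(x,y)$. □

### 4.2 Best Responses from Sparse Starting Points

Alternating best responses [Nair *et al.*, 2003] may stop at a poor local optimum of (4.1). We show that one round suffices from some starting point in an explicit list. For a single step, this is the sampling method of Lipton *et al.* [2003] and Aaronson *et al.* [2014]. The additional observation is that skew makes $\bar y_t$ vary slowly, so one sample serves a whole block of steps.

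**Theorem 4.1.** *Given a problem, a skew $L$, an integer upper bound $H$ on the span, and $\varepsilon\in(0,1)$, one can compute periodic policies with gain at least $g_L-\varepsilon$, and a number within $\varepsilon$ of $g_L$, in time*
$$n^{O((1+H/L)\,\varepsilon^{-4}\log n)}\cdot\mathrm{poly}(H,\text{input length}).$$

*Proof.* Let $\eta=\varepsilon/7$. If $L\ge H/\eta$, take $T=1$. Otherwise take $T=\lceil(H+L)/\eta\rceil=O(H/\eta^2)$. In both cases $B_T\ge g_L-\eta$, by Theorem 3.1 and Proposition 4.1(a).

Divide the period into $O((1+H/L)/\eta^2)$ blocks of at most $\lceil\eta L\rceil$ consecutive steps. Let $J=\lceil\ln(4n)/(2\eta^2)\rceil$. For every way of assigning a list of $J$ elements of $Z_2$ to each block, do the following.

1. Let $\hat y_t$ be the empirical distribution of the list assigned to the block of $t$.
2. Find $x'\in\mathcal X_T$ that maximizes $\hat F(x)=\frac1T\sum_{t<T}\bar x_t^{\top}R\hat y_t$.
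3. Find $y'\in\mathcal Y_T$ that maximizes $F_T(x',y)$.

Steps 2 and 3 are linear programs, so the running time is as stated. Keep the pair with the largest $F_T(x',y')$.

To analyze the result, let $(x,y)$ attain $B_T$. For a block that begins at $t_0$, draw $J$ independent samples from $\bar y_{t_0}$. By Hoeffding's inequality and a union bound over $Z_1$, with probability at least $1/2$ every entry of $R\hat y_{t_0}$ is within $\eta$ of the corresponding entry of $R\bar y_{t_0}$. Within the block, $\|\bar y_t-\bar y_{t_0}\|\le\eta$.

Some assignment therefore satisfies $|\hat F(\cdot)-F_T(\cdot,y)|\le2\eta$ on $\mathcal X_T$. For that assignment,
$$F_T(x',y')\ge F_T(x',y)\ge B_T-4\eta\ge g_L-5\eta.$$
Proposition 4.1(b) turns the best pair into policies at a further loss of $2\eta$. It also shows that $B_T\le g_L$, so the best value of $F_T$ is the required estimate. □

### 4.3 A Matching Lower Bound

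For fixed $\varepsilon$ and $H/L\le(\log n)^\alpha$, the main factor in Theorem 4.1 is $2^{O((\log n)^{2+\alpha})}$. We show that the exponent $2+\alpha$ is correct for every $\alpha>0$. We use the Exponential Time Hypothesis (ETH) in the form that 3-SAT formulas of size $m$ cannot be decided in time $2^{o(m)}$ [Impagliazzo *et al.*, 2001].

**Theorem 4.2.** *Fix $\varepsilon\in(0,1/2)$ and $L\ge1$. Consider distinguishing $g_L\ge1-\varepsilon$ from $g_L\le\varepsilon$, on problems of description length $\mathrm{poly}(n)$ that come with a span bound $H=O(n)$.*

*(a) Under ETH, for all $\alpha>0$ and $\gamma\in(0,1)$, this cannot be done in time $2^{O((\log n)^{2+\alpha-\gamma})}$, even when $H/L\le(\log n)^\alpha$. The same is true if $L$ is part of the input and $L\ge\sqrt n$.*

*(b) Without the restriction on $H/L$, it cannot be done in quasi-polynomial time unless NP has quasi-polynomial algorithms. Under ETH, it cannot be done in time $2^{n^{o(1/\log\log n)}}$.*

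By contrast, the algorithm of Section 4.2 with $T=1$ always approximates $g^S$ in quasi-polynomial time. The additional difficulty in (b) is due to the clocks.

We start from the following result [Bafna *et al.*, 2024, Theorem 1.2]. For every $\delta>0$, there are a finite alphabet $\Sigma$ and a polynomial-time map from 3-SAT formulas of size $m$ to constraint systems with at most $N=m(\log m)^{O(1)}$ variables and constraints. Each constraint relates the labels, taken from $\Sigma$, of two distinct variables. If the formula is satisfiable, then some labeling satisfies all constraints. Otherwise no labeling satisfies more than a $\delta$ fraction. We take $\delta=\varepsilon^2/16$.

The obstacle to a reduction is that independent agents almost never hold the same variable at the same moment. We therefore let the second agent recite an encoding of the entire labeling. The first agent holds a random constraint and must prove, at almost every step, that its two labels agree with the recital. The proof is a sum-check protocol [Lund *et al.*, 1992], in the form used to verify one entry of a data stream [Cormode *et al.*, 2011]. Its last round uses the row and column arrangement of Aaronson and Wigderson [2009].

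The new element is that the challenges are digits of the clock, which the prover can predict. The proof is nevertheless sound, because each message stays fixed in the prover's state while the later digits run through all their values.

**Certificates.** Choose integers $d\ge1$, $p\ge2$ and $k\ge1$ with $p^dk^2\ge N$. Let $c=|\Sigma|^2dp$, and let $q$ be the least prime with $q\ge\max(c,|\Sigma|^2k)$. Regard $\Sigma$ and the sets $[j]=\{0,\dots,j-1\}$, $j\le q$, as subsets of $\mathbb F_q$. Give each variable a distinct address
$$v=(v_0,v_1,\dots,v_d,v_{d+1})\in[k]\times[p]^d\times[k].$$
The elements $z=(z_1,\dots,z_d)$ of $[c]^d$, in lexicographic order, are called *slots*.

A *certificate* for variable $v$ and label $\ell$ in slot $z$ is a tuple of univariate polynomials $f_1,\dots,f_{d+1}$ over $\mathbb F_q$ such that
$$f_1(v_1)=\ell,\qquad f_{j+1}(v_{j+1})=f_j(z_j)\quad(1\le j\le d).\tag{4.2}$$
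The first $d$ polynomials have degree less than $p$, and the last has degree less than $k$. An *opening* of $(v,\ell)$ assigns a certificate to every slot in such a way that $f_j$ depends only on $z_1,\dots,z_{j-1}$.

**Lemma 4.1.** *Let $f$ and $f'$ be openings of $(v,\ell)$ and $(v,\ell')$, where $\ell\ne\ell'$. For independent uniform $z\in[c]^d$ and $\omega\in\mathbb F_q$,*
$$\mathbf P[f_{d+1}(\omega)=f'_{d+1}(\omega)]\le2/|\Sigma|^2.$$

*Proof.* By (4.2), $f_1\ne f'_1$. Fix $z_1,\dots,z_{j-1}$ and suppose that $f_j\ne f'_j$. Then $f_j(z_j)\ne f'_j(z_j)$ except with probability $p/c$, and in that case (4.2) gives $f_{j+1}\ne f'_{j+1}$. Distinct final polynomials agree at $\omega$ with probability at most $k/q$. The total is at most $dp/c+k/q\le2/|\Sigma|^2$. □

**The local processes.** Put
$$M=\lceil6L/\varepsilon\rceil,\qquad W=Mc^d,\qquad T=W+2,\qquad K=\lceil2T/\varepsilon\rceil.$$

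The state of the second agent is an element $\omega\in\mathbb F_q$, redrawn uniformly at every step. Its action is a function $\phi:[k]\to\mathbb F_q$.

The first agent begins in an *idle* state, where it may wait or start a *round*. A round takes $T$ steps, including the starting step, and proceeds as follows.

1. Starting leads to a state that records a uniformly random constraint $e$, say on variables $u,v$.
2. In that state, the action chooses labels $\ell_u,\ell_v$ and a certificate for each in the first slot.
3. The agent spends $M$ *working steps* in each slot. Its state records $e$, the labels, the slot, a step counter, and the two current certificates $f^u,f^v$.
4. At the end of a slot, the action chooses the two certificates for the next slot. It must retain each $f_j$ for which $(z_1,\dots,z_{j-1})$ does not change. After the last slot the agent becomes idle.

A legal choice always exists, since the polynomials that are not retained can be taken constant. An illegal action is treated as a fixed legal one, so the agent cannot abandon a round. Finally, every transition is replaced with probability $1/K$ by a *reset* to the idle state.

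The reward is $1$ if the first agent is in a working step, its labels satisfy $e$, and
$$f^u_{d+1}(\omega)=\phi(u_0),\qquad f^v_{d+1}(\omega)=\phi(v_0).$$
Otherwise the reward is $0$.

Both processes are unichain and aperiodic. Lemma 3.1(c) gives $H_1\le K$. Also $H_2\le1$, because the next state of the second agent does not depend on the current one. With constants depending on $\varepsilon$,
$$q^k\le n\le NL\,q^{O(dp+k)},\qquad H\le K+1=O(Lc^d)=O(n).\tag{4.3}$$
The problem can be constructed in time polynomial in $n$ and $m$.

**Lemma 4.2.** *If the formula is satisfiable, then $g_L\ge1-\varepsilon$.*

*Proof.* Fix a satisfying labeling. By interpolation, there are polynomials $\Phi_i$, $i\in[k]$, in $d+1$ variables such that $\Phi_{v_0}(v_1,\dots,v_{d+1})$ is the label of $v$. They have degree less than $p$ in each of the first $d$ variables and less than $k$ in the last. The polynomials
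$$f_j(\cdot)=\Phi_{v_0}(z_1,\dots,z_{j-1},\,\cdot\,,v_{j+1},\dots,v_{d+1})$$
form an opening of the label of $v$.

The first agent starts a round at each local time divisible by $T$, uses these labels and openings, and waits after a reset. The second agent follows the same timetable on its own clock. In slot $z$ and state $\omega$, it plays $\phi(i)=\Phi_i(z,\omega)$.

For any offsets, the agents agree on the slot in at least $M-L$ steps of each slot. Each such step earns $1$ if the round has not been reset. The gain is therefore at least
$$\left(1-\frac TK\right)\frac{M-L}{M+2}\ge\left(1-\frac\varepsilon2\right)^2\ge1-\varepsilon.\qquad\square$$

**Lemma 4.3.** *If the formula is unsatisfiable, then $g_L\le\varepsilon$.*

*Proof.* Fix arbitrary policies and offsets. Consider a round that starts at local time $t\ge L$ of the first agent. Earlier rounds do not affect the gain.

Choose one of the $W$ scheduled working steps uniformly. Let $z$ be its slot, and let $(\omega,\phi)$ be the state and action of the second agent at that moment. Then $z$ and $\omega$ are independent and uniform. The triple $(z,\omega,\phi)$ is independent of the first agent's trajectory. Define
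$$\mathrm{val}(v,\ell)=\max_f\ \mathbf P[f_{d+1}(\omega)=\phi(v_0)],$$
where $f$ ranges over the openings of $(v,\ell)$.

For a fixed $v$, the maximizing events of two different labels intersect with probability at most $2/|\Sigma|^2$, by Lemma 4.1. Inclusion-exclusion gives
$$\sum_\ell\mathrm{val}(v,\ell)\le1+\binom{|\Sigma|}{2}\frac2{|\Sigma|^2}\le2.$$
We can therefore label the variables independently at random so that $v$ receives $\ell$ with probability at least $\mathrm{val}(v,\ell)/2$.

For a constraint $e$ on $u,v$, let $\lambda_e$ be the maximum of $\min(\mathrm{val}(u,\ell_u),\mathrm{val}(v,\ell_v))$ over the satisfying pairs of labels, or $0$ if there are none. The random labeling satisfies $e$ with probability at least $\lambda_e^2/4$. Hence the average of $\lambda_e^2$ over the constraints is at most $4\delta$, and the average of $\lambda_e$ is at most $2\sqrt\delta=\varepsilon/2$.

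Now condition on a trajectory of the first agent in which this round starts and draws $e$. By the retention rule, its certificates form two openings. If the round is reset, complete them by legal choices, which can only add reward. The conditional expected reward of the round is thus at most $W\lambda_e$. The constraint is drawn after the decision to start, so each start earns at most $W\varepsilon/2$ in expectation.

Each start leads to a round without resets with probability at least $1-T/K\ge1/2$. Such rounds occupy disjoint intervals of length $T$. The expected number of starts in the first $t'$ steps is therefore at most $2(t'/T+1)$, and the gain is at most $\varepsilon$. □

*Proof of Theorem 4.2.* (a) Take
$$k=\lceil N^{1/(2+\alpha)}\rceil,\qquad d=\lceil\alpha\rceil,\qquad p=\lceil k^{\alpha/d}\rceil.$$
Then $p\le k$, $p^dk^2\ge N$ and $q=\Theta(k)$. By (4.3), $\log n=\Theta(k\log k)$ and $H/L=O(k^\alpha)$. So $H/L\le(\log n)^\alpha$ for large $N$.

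By Lemmas 4.2 and 4.3, the supposed algorithm decides the formula in time
$$2^{O((k\log k)^{2+\alpha-\gamma})}=2^{m^{1-\gamma/(2+\alpha)+o(1)}},$$
including the construction. This contradicts ETH.

For the last claim, (4.3) has the form $n\le Ln_0$, where $n_0=2^{O(k\log k)}$ does not depend on $L$. Taking $L=n_0$ gives $L\ge\sqrt n$ and preserves all the estimates.

(b) Take $p=2$, $k=1$ and $d=\lceil\log_2N\rceil$. Then $q=O(\log N)$ and $n=N^{O(\log\log N)}$. A quasi-polynomial in $n$ is thus a quasi-polynomial in $m$. Moreover, $\log n/\log\log n=O(\log N)$, so $n^{o(1/\log\log n)}=m^{o(1)}$. □

The reduction also applies to the finite-horizon model, for which exact optimization was known to be NP-complete.

**Corollary 4.1.** *For two synchronized transition-independent agents with a horizon $T\le n$, the lower bounds of Theorem 4.2(b) hold for distinguishing an optimal total reward of at least $(1-\varepsilon)T$ from one of at most $\varepsilon T$.*

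*Proof.* Take $L=1$, remove the resets, and stop after $T$ steps. At most one round can start, and the second agent's state is uniform in all working steps. The proofs of Lemmas 4.2 and 4.3 give total rewards of $W\ge(1-\varepsilon)T$ and at most $W\varepsilon/2$, respectively. □

## 5 Application

This section applies the analysis to the broadcast channel, with the arrival probabilities used by Petrik and Zilberstein [2007].

Each device has a buffer with levels $0,\dots,B$, initially empty. At each step it chooses whether to send ($a=1$) or not ($a=0$). The level $s$ becomes $\max(s-a,0)+\xi$, where $\xi$ equals $1,2,-1,0$ with probabilities $0.1,0.3,0.5,0.1$. The result is clipped to $[0,B]$, and messages in excess of $B$ are lost. We charge one unit for each lost message and one unit when both devices send. The expected cost of a step is below $3$, so one minus a third of it is a reward in $[0,1]$. Level $0$ is always reachable and has a self-loop, so the processes are unichain and aperiodic.

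**Proposition 5.1.** *(a) Stationary policies have average cost at least $0.04$, for every $B$.*

*(b) At skew $L$, all policies have average cost at least $0.04-30(B+1)/L$.*

*(c) At skew $L$, some periodic policies have average cost at most $4e^{-(B-L-2)/20}$.*

*Proof.* (a) Since $\mathbf E[\xi]=0.2$, a device that sends at rate $\rho_i$ loses messages at rate at least $0.2-\rho_i$. Collisions occur at rate $\rho_1\rho_2$. The cost is at least $(0.2-\rho_1)^++(0.2-\rho_2)^++\rho_1\rho_2\ge0.04$.

(b) We bound the span by a meeting time, as in Lemma 3.1. Give the controller and the reference the same arrivals. Until they meet, the controller uses the constant action $a=1$ if it starts above the reference, and $a=0$ otherwise. The two levels cannot cross without meeting.

Let $\Lambda_t$ be the sum of the first $t$ values of $\xi-a$. Before the meeting, the upper level is never clipped at $0$, so it is positive and at most $B+\Lambda_t$. The lower level is never clipped at $B$, so it is below $B$ and at least $\Lambda_t$. Thus $|\Lambda_t|<B$ until the meeting.

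The walk $\Lambda_t$ has drift $0.2$ or $-0.8$ and steps of size at most $2$. By Wald's identity, it leaves $(-B,B)$ in expected time at most $5(B+1)$. Hence $H\le10(B+1)$, and (3.1) gives the claim.

(c) Use period $4L$. The first device sends during $[0,L)$ and the second during $[2L,3L)$. No offsets cause a collision.

The level before clipping is at most $\max(s-a+\xi,2)$, and any $j$ consecutive steps contain at least $j/4-L$ sends. Unrolling the recursion, this level is at most $2+L$ plus the largest sum of $\xi-1/4$ over a final segment of the past, possibly empty.

Direct calculation gives $\mathbf E[e^{(\xi-1/4)/20}]<1$. By the maximal inequality for nonnegative supermartingales, a given step overflows with probability at most $e^{-(B-L-2)/20}$. Each of the two devices loses at most two messages in a step. □

For $L\le B/2$, taking turns therefore makes the cost exponentially small in $B$. For $L\ge1500(B+1)$, no policy has cost below $0.02$. The critical skew is of order $B$, although we have not tried to optimize the constants.

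## 6 Conclusion

We studied average-reward decentralized MDPs in which the agents' clocks agree only approximately. The ratio of span to skew controls both the benefit and the difficulty of using time. When the ratio is small, it bounds the advantage of history-dependent policies, and for typical rewards the stationary bilinear program becomes exact. When the ratio is large, it multiplies the exponent of the planning time, and under ETH this is unavoidable.

Theorems 3.1, 3.2 and 4.2 give the same conclusions about the optimal gain when an adversary chooses the offsets. The worst case is at most the average, and the policies constructed in those proofs work for every pair of offsets. The algorithm of Theorem 4.1 does rely on random offsets. We have also restricted attention to two agents with unichain, aperiodic processes. Multichain processes can have infinite span and need a different parameter.

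One gap remains in the lower bound. The reduction in Theorem 4.2(b) has size $N^{O(\log\log N)}$, because the state stores about $\log N$ messages of $\log\log N$ bits each. Whether constant-error planning for two synchronized agents is NP-hard under polynomial reductions, or can be done in time $2^{n^{o(1)}}$ when the span is polynomial, is not settled by our results.

## References

[Aaronson *et al.*, 2014] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *IEEE Conference on Computational Complexity*, 2014. arXiv:1401.6848.

[Aaronson and Wigderson, 2009] S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 1(1), 2009.

[Bafna *et al.*, 2024] M. Bafna, D. Minzer, and N. Vyas, with an appendix by Z. Yun. Quasi-linear size PCPs with small soundness from HDX. arXiv:2407.12762, 2024.

[Becker *et al.*, 2004] R. Becker, S. Zilberstein, V. Lesser, and C. V. Goldman. Solving transition independent decentralized Markov decision processes. *Journal of Artificial Intelligence Research*, 22:423–455, 2004.

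[Cormode *et al.*, 2011] G. Cormode, J. Thaler, and K. Yi. Verifying computations with streaming interactive proofs. *Proceedings of the VLDB Endowment*, 5(1), 2011.

[Cover *et al.*, 1981] T. M. Cover, R. J. McEliece, and E. C. Posner. Asynchronous multiple-access channel capacity. *IEEE Transactions on Information Theory*, 27(4), 1981.

[Dibangoye *et al.*, 2012] J. S. Dibangoye, C. Amato, and A. Doniec. Scaling up decentralized MDPs through heuristic search. In *Conference on Uncertainty in Artificial Intelligence*, 2012. arXiv:1210.4865.

[Goldman and Zilberstein, 2004] C. V. Goldman and S. Zilberstein. Decentralized control of cooperative systems: Categorization and complexity analysis. *Journal of Artificial Intelligence Research*, 22:143–174, 2004.

[Hui and Humblet, 1985] J. Y. N. Hui and P. A. Humblet. The capacity region of the totally asynchronous multiple-access channel. *IEEE Transactions on Information Theory*, 31(2), 1985.

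[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[Lipton *et al.*, 2003] R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *ACM Conference on Electronic Commerce*, 2003.

[Lund *et al.*, 1992] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4), 1992.

[Massey and Mathys, 1985] J. L. Massey and P. Mathys. The collision channel without feedback. *IEEE Transactions on Information Theory*, 31(2), 1985.

[Mulmuley *et al.*, 1987] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

[Nair *et al.*, 2003] R. Nair, M. Tambe, M. Yokoo, D. Pynadath, and S. Marsella. Taming decentralized POMDPs: Towards efficient policy computation for multiagent settings. In *International Joint Conference on Artificial Intelligence*, 2003.

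[Pajarinen and Peltonen, 2011] J. Pajarinen and J. Peltonen. Periodic finite state controllers for efficient POMDP and DEC-POMDP planning. In *Advances in Neural Information Processing Systems*, 2011.

[Petrik and Zilberstein, 2007] M. Petrik and S. Zilberstein. Average-reward decentralized Markov decision processes. In *International Joint Conference on Artificial Intelligence*, 2007.

[Puterman, 2005] M. L. Puterman. *Markov decision processes: Discrete stochastic dynamic programming*. John Wiley & Sons, 2005.

[Rabinovich *et al.*, 2003] Z. Rabinovich, C. V. Goldman, and J. S. Rosenschein. The complexity of multiagent systems: The price of silence. In *International Joint Conference on Autonomous Agents and Multiagent Systems*, 2003.
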